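\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\title{Achievable Rates and Polynomial-Time Codes for the MIMO Individual Channel with Many Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\vr{\mathbf}
\def\mt{\mathbf}
\def\X{\mt X}
\def\Y{\mt Y}
\def\A{\mt A}
\def\E{\mathbb E}
\def\im{\mathrm i}
\def\Normal{\mathcal N}
\def\Remp{R_{\mathrm{emp}}}
\def\Rw{R^{\mathrm w}_\delta}
\def\Rf{R^{\mathrm f}_\delta}
\def\half{\tfrac12}
\def\endofproof{\hspace{\stretch{1}}$\Box$}
\allowdisplaybreaks[1]
\begin{document}
\maketitle

\begin{abstract}
In the real valued MIMO individual channel no law relates the output to the input, and rates are guaranteed in terms of the two realized sequences. The known log-determinant rate function stops being achievable when the numbers of antennas are proportional to the block length. We give a rate function, built from three sets of singular values, which is achievable in this regime with common randomness and isotropic inputs. On linear channels with white Gaussian noise and bounded SNR it is optimal to leading order among rate functions with the same invariances. Two variants of it are achievable over many blocks, for all outputs of bounded average power, in time polynomial in the dimensions for each fixed accuracy. Consequently, with common randomness and an input law chosen in advance, polynomial-time codes approach the noncoherent capacity of real Rayleigh block fading at any fixed SNR, with antenna numbers proportional to the coherence time.
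\end{abstract}

\section{Introduction}
In an \textit{individual channel} \cite{LF1,LFgen} nothing is assumed about the way the output arises. With $t$ transmit and $r$ receive antennas, the encoder sends a real $n\times t$ matrix $\X$ and the decoder observes an arbitrary real $n\times r$ matrix $\Y$. There is common randomness and no feedback, and $\X$ must follow a prescribed prior. A rate function $R'(\X,\Y)$ is \textit{achievable} with error probability $P_e$ if for each $R$ some randomized code of rate at least $R$ errs with probability at most $P_e$, given any message and any pair with $R'(\X,\Y)\ge R$. We assume $t<n$ and put $N=n+r$.

For $\X$ of rank $t$, let $\Y_\parallel$ ($t\times r$) and $\Y_\perp$ ($(n-t)\times r$) be the coordinates of $\Y$ in orthonormal bases of the column space of $\X$ and of its orthogonal complement. Lomnitz and Feder \cite{LFmimo} showed that for fixed $t,r$ and a Gaussian prior, the function
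\begin{equation}\label{eq:old}
\Remp(\X,\Y)=\half\log\frac{|\Y^T\Y|}{|\Y_\perp^T\Y_\perp|}
\end{equation}
is asymptotically achievable. (This is their ratio of correlation determinants, rewritten by a Schur complement.) Their theorem needs $n\ge t+r$. When $t$ and $r$ are proportional to $n$, which we call the \textit{large-array regime}, its redundancy is as large in order as the capacity itself. This cannot be repaired by a sharper proof. If $\Y$ has full rank and is independent of $\X$, the squared canonical correlations have expected sum $tr/n$, so $\E\Remp\ge tr/(2n)$. Thus (\ref{eq:old}) promises order $N^2$ nats per block on pure noise.

We replace (\ref{eq:old}) by
\begin{equation}\label{eq:new}
R_\delta(\X,\Y)=\frac1n\left[S_{\delta^3}(\Y)-S_\delta(\Y_\parallel)-S_\delta(\Y_\perp)\right],\qquad 0<\delta\le\tfrac14 .
\end{equation}
Here $S_\tau(\A)$, defined in (\ref{eq:S}), measures at resolution $\tau$ the log-volume of the matrices that have the singular values of $\A$. For isotropic priors we prove the following.
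\begin{itemize}
\item With $\delta=N^{-3}$, $R_\delta$ is achievable up to $O(N\log N)$ nats per block, for outputs of polynomially bounded norm. On every linear channel with white Gaussian noise and bounded SNR, an achievable rate function with the same invariances exceeds it by at most $O(N\log N)$ nats per block in the mean (Theorems \ref{th:ach} and \ref{th:opt}).
\item For fixed $\delta$, two variants of $R_\delta$ are achievable \textit{in time polynomial in $N$}, over $O(n^2)$ blocks and up to $10\delta N^2$ nats per block. The outputs are arbitrary apart from a bound on their average power (Theorem \ref{th:poly}). This is the central result.
\item For fixed $\epsilon$ and bounded SNR, these codes come within $\epsilon N^2$ nats per block of the noncoherent Rayleigh capacity, given a suitable prior. They do the same for the best orientation-independent rate of unitary signaling over arbitrary unknown channel matrices in white Gaussian noise (Theorem \ref{th:gauss}).
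\end{itemize}

The noncoherent block-fading channel goes back to Marzetta and Hochwald \cite{MH}. Its high-SNR capacity was studied in \cite{ZT,YDR}. At fixed SNR in the large-array regime, pilots give a lower bound of order $N^2$ nats per block \cite{HH}, so a loss of $\epsilon N^2$ is a small fraction of capacity. Takeuchi et al.\ \cite{Tak} evaluate lower bounds for successive decoding by the replica method. Concatenated codes \cite{Forney} that treat a block as one letter reach capacity, but their inner search is exponential in $N^2$. We know of no earlier scheme that approaches capacity in this regime in polynomial time. Rate functions have also been used recently for universal decoding of MIMO channels with intersymbol interference \cite{EF}.

Section \ref{sec:origin} derives the rate functions. Section \ref{sec:main} states the results and the three lemmas behind them. Sections \ref{sec:vol}--\ref{sec:code} contain the remaining proofs, and Section \ref{sec:comments} discusses related ideas and limitations.

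Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. A prior is \textit{isotropic} if $\mt U\X$ has the law of $\X$ for every orthogonal $\mt U$; the Gaussian priors of \cite{LFmimo} are examples. A \textit{Haar} matrix is a uniformly distributed orthogonal matrix. The noise $\mt Z$ always has independent $\Normal(0,1/N)$ entries, which fixes the unit of amplitude.

\section{Origin of the rate function}\label{sec:origin}
Suppose that $\Y=\X\mt H+\mt Z$, where $\X$ is uniform among matrices with orthonormal columns. Suppose also that $\mt H$ is unknown and \textit{bi-invariant}, meaning that its law is unchanged by rotations on either side. Given $\X$, the matrices $\Y_\parallel$ and $\Y_\perp$ are independent, and their laws do not depend on $\X$. Hence
\begin{equation}\label{eq:MI}
I(\X;\Y)=h(\Y)-h(\Y_\parallel)-h(\Y_\perp).
\end{equation}
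All three matrices are bi-invariant. The entropy of such a matrix comes almost entirely from its singular vectors, and that part is determined by the singular values.

Indeed, let $\A$ be $p\times r$ with $p\le n$, and let $k=\min(p,r)$. Write $s_1\ge\dots\ge s_k$ for its singular values, and set $s_j=0$ for $j>k$. In the coordinates $\A=\mt U\,\mathrm{diag}(\vr s)\mt V$, Lebesgue measure is \cite{ER}
\begin{equation}\label{eq:weyl}
d\A=e^{S_0(\A)}\,d\vr s\,d\mt U\,d\mt V,\qquad
S_0(\A)=\log c_{p}+\sum_{j<l\le k}\log(s_j^2-s_l^2)+|p-r|\sum_{j\le k}\log s_j .
\end{equation}
Here $d\mt U,d\mt V$ are Haar probability measures, $c_p=2^{-k}\prod_{j=1}^k\omega_{p-j+1}\omega_{r-j+1}$, and $\omega_d$ is the area of the unit sphere in $\mathbb R^d$. The ratio $c_p/c_{p-1}$ is $\omega_p\omega_{r-p+1}/2$ for $p\le r$ and $\omega_p/\omega_{p-r}$ for $p>r$. By Stirling's formula, with $0\log0=0$,
\begin{equation}\label{eq:stirling}
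\log\frac{c_p}{c_{p-1}}=\frac r2\log(2\pi e)-\frac p2\log p+\frac{p-r}2\log|p-r|+O(\log N).
\end{equation}

An individual output may have repeated singular values, so we smooth the logarithms. For $0<\tau\le1$ let
\begin{align}
K_\tau(a,b)&=\half\log\left|(a+\im\tau)^2-b^2\right|=\tfrac14\log\left[(a^2-b^2)^2+2\tau^2(a^2+b^2)+\tau^4\right],\label{eq:K}\\
S_\tau(\A)&=\log c_p+\sum_{j=1}^p\sum_{l=1}^rK_\tau(s_j,s_l),\label{eq:S}
\end{align}
with $S_\tau=0$ for $p=0$. Equivalently, replace each of the $pr-k$ factors $x\in\{s_j-s_l,\ s_j+s_l,\ s_j\}$ of $e^{S_0}$ by $|x+\im\tau|$, and add the $k$ diagonal terms
\begin{equation}\label{eq:diag}
K_\tau(s_j,s_j)\in[\log\tau,\ \log(1+s_j)].
\end{equation}
The function (\ref{eq:new}) is then the empirical counterpart of (\ref{eq:MI}). Throughout we write $\eta=\delta^3$. The following properties will be used.

\begin{enumerate}
\item\label{p:inv} \textbf{Invariance:} $R_\delta(\mt U\X\mt G,\mt U\Y\mt V)=R_\delta(\X,\Y)$ for invertible $\mt G$ and orthogonal $\mt U,\mt V$.

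\item\label{p:small} \textbf{Small arrays:} Fix $t,r$ and let $\delta=N^{-3}$. If the singular values of $\Y$ and $\Y_\perp$ stay in a compact subset of $(0,\infty)$, then $R_\delta=\Remp+O(\log n/n)$.

\textit{Proof:} $S_\eta(\Y)=\log c_n+\frac n2\log|\Y^T\Y|+O(\log n)$, and similarly for $\Y_\perp$. Both $S_\delta(\Y_\parallel)$ and $\log(c_n/c_{n-t})$ are $O(\log n)$.

\item\label{p:lip} \textbf{Continuity:} $|S_\tau(\A)-S_\tau(\mt B)|\le\frac N{2\tau}\sum_j|s_j(\A)-s_j(\mt B)|$, because $|\partial K_\tau/\partial a|\le1/(2\tau)$.

\item\label{p:dom} \textbf{Domination:} If $\|\mt B-\A\|\le\rho$, then $S_0(\mt B)\le S_\tau(\A)+2pr\rho^2/\tau^2+k\log(1/\tau)$.

\textit{Proof:} Each factor $x$ grows by at most $2\rho$, and $x+2\rho\le(1+4\rho^2/\tau^2)^{1/2}|x+\im\tau|$. Now use (\ref{eq:diag}).
\end{enumerate}

The two variants treat part of $\Y$ as white. For a subspace $\mathcal E\subseteq\mathbb R^n$ of dimension $d$ with orthogonal projection $\mt\Pi$, put
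\[
\Gamma(\mathcal E)=\frac{dr}2\log\left[\frac{2\pi e}r\left(\frac{\|\mt\Pi\Y\|_F^2}d+\delta\right)\right].
\]
Define
\begin{equation}\label{eq:variants}
n\Rw=S_\eta(\Y)-S_\delta(\Y_\parallel)-\Gamma(\ker\X^T),\qquad
n\Rf=S_\eta(\Y)-\sum_{\mathcal E}\Gamma(\mathcal E),
\end{equation}
where the sum runs over all eigenspaces of $\X\X^T$. The first is suited to white noise with any channel matrix. The second is suited to Rayleigh fading, and is defined for $\X$ of any rank.

\section{The main results}\label{sec:main}
\begin{theorem}[Achievability in one block]\label{th:ach}
For every isotropic prior of rank $t$ and every $R>0$ there is a random code of rate at least $R$ with this input distribution, whose error probability given any message and any $\X,\Y$ is at most $P_e$ whenever
\begin{equation}\label{eq:Delta}
nR\le nR_\delta(\X,\Y)-\Delta(\Y)-\log\frac1{P_e},\qquad
\Delta(\Y)=4\delta nr+4\min(n,r)\log\frac{N(1+\|\Y\|)}\delta .
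\end{equation}
\end{theorem}

\begin{theorem}[Optimality]\label{th:opt}
Fix an isotropic prior of rank $t$. Let $R'$ be achievable with this prior and error probability $1/2$, and let $R'(\X\mt G,\Y\mt V)=R'(\X,\Y)$ for all invertible $\mt G$ and orthogonal $\mt V$. Then on every channel $\Y=\X\mt H+\mt Z$ with a fixed matrix $\mt H$ and $\E\|\X\mt H\|_F^2\le MN$,
\begin{equation}
\E\left[nR'(\X,\Y)-nR_\delta(\X,\Y)\right]^+\le10\,\delta^{1/3}N^2+O\!\left(N\log(N/\delta)\right).
\end{equation}
The implied constant depends only on $M$.
\end{theorem}

Running time counts real arithmetic operations, elementary functions, symmetric eigendecompositions (at $O(N^3)$ each), and draws from the prior and from the common randomness.

\begin{theorem}[Achievability in polynomial time]\label{th:poly}
Fix $\delta\in(0,\frac14]$, $M\ge1$ and $P_e>0$. Let $R^*$ be $\Rw$ with an isotropic prior of rank $t$, or $\Rf$ with any isotropic prior. For all $N\ge N_0(\delta,M)$ and every $R>0$ there is a random code of rate at least $R$ over $L=O(n^2)$ blocks with these properties. The inputs $\X_1,\dots,\X_L$ are i.i.d.\ from the prior. Encoding and decoding take time polynomial in $N$. The error probability, given any message and any inputs and outputs, is at most $P_e$ whenever
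\begin{equation}\label{eq:polycond}
\frac1L\sum_{\ell=1}^L\|\Y_\ell\|_F^2\le MN\qquad\text{and}\qquad
nR\le\frac1L\sum_{\ell=1}^LnR^*(\X_\ell,\Y_\ell)-10\,\delta N^2 .
\end{equation}
The degree of the polynomial is absolute. The constant factors depend on $\delta,M,P_e$.
\end{theorem}

For a $t\times r$ matrix $\mt H$ let $\mathcal I(\mt H)=I(\X;\X\mt U\mt H\mt V+\mt Z)$, where $\X$ is uniform with orthonormal columns and $\mt U,\mt V$ are independent Haar matrices.

\begin{theorem}[Noncoherent Gaussian channels]\label{th:gauss}
Fix $P,\epsilon,P_e>0$ and let $\Y_\ell=\X_\ell\mt H_\ell+\mt Z_\ell$, with $\mt H_\ell$ unknown to both terminals. For all large $N$ the following hold.

(a) For each $R$, a single polynomial-time random code, whose blocks have orthonormal columns, has error probability at most $P_e$ for every fixed sequence with $\|\mt H_\ell\|_F^2\le PN$ and
\[
nR\le\frac1L\sum_\ell\mathcal I(\mt H_\ell)-\epsilon N^2 .
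\]
Conversely, any code with such blocks whose error probability is at most $P_e$ for all left and right rotations of the $\mt H_\ell$ satisfies $(1-P_e)nRL\le\sum_\ell\mathcal I(\mt H_\ell)+\log2$.

(b) Let the $\mt H_\ell$ be independent with i.i.d.\ $\Normal(0,1/N)$ entries. Let $C=\frac1n\sup I(\X;\Y)$ be the capacity under $\E\|\X\|_F^2\le nP$. Then, with $\tau=N^{-3}$ and the supremum over the same inputs,
\begin{equation}\label{eq:cap}
nC=\sup\ \E\left[S_\tau(\Y)-\frac r2\log\left|\frac{2\pi e}N(\mt I+\X\X^T)\right|\right]+O(N\log N).
\end{equation}
There is a polynomial-time random code obeying the power constraint, with $nR\ge nC-\epsilon N^2$ and error probability at most $P_e$. Its prior mixes two vectors of singular values, which are fixed at design time.
\end{theorem}

The theorems rest on three lemmas. The first is the large-array analogue of the tail bound in \cite{LFmimo}.

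\begin{lemma}\label{lem:tail}
For every $\Y$, every $T$ and every isotropic prior of rank $t$,
$\Pr\{nR_\delta(\X,\Y)\ge T\}\le e^{\Delta(\Y)-T}$.
\end{lemma}

\begin{lemma}\label{lem:ent}
Let $\A=\mt B+\mt Z$ be $p\times r$ with $p\le n$, where $\mt B$ is bi-invariant, independent of $\mt Z$, and $\E\|\mt B\|_F^2\le MN$. Then for $0<\tau\le1$,
\[
|h(\A)-\E S_\tau(\A)|\le3\tau^{1/3}N^2+O(N\log(N/\tau)),
\]
with a constant depending only on $M$.
\end{lemma}

The third lemma makes efficient decoding possible. It says that the change in $S_\eta$ caused by deleting one direction is captured by one of boundedly many ellipsoids, all known before that direction is revealed.

\begin{lemma}\label{lem:ell}
For each $\bar s\ge1$ and $\delta\in(0,\frac14]$ there is a constant $J\ge1$ with the following property. Let $\A$ be $p\times r$ with $1\le p\le n$ and $\|\A\|\le\bar s$. If $p\le r$, assume also that $\A\A^T\succeq\delta^4\mt I$. From an eigendecomposition of $\A\A^T$ one can list at most $J$ matrices $0\prec\mt\Lambda\preceq J\mt I$ such that, for every unit vector $\vr u\in\mathbb R^p$, some listed matrix satisfies $\vr u^T\mt\Lambda\vr u\le1$ and
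\begin{equation}\label{eq:ell}
\half\log|\mt\Lambda|\ge S_\eta(\A)-S_\eta(\A')-\frac r2\log\frac{2\pi e(\|\A^T\vr u\|^2+\delta)}r-2\delta N-O(\log N).
\end{equation}
Here $\A'$ is the $(p-1)\times r$ matrix of coordinates of $\A$ in an orthonormal basis of $\vr u^\perp$. The implied constant depends only on $\bar s,\delta$.
\end{lemma}

\textit{Proof of Theorem \ref{th:ach}:} Draw $\lceil e^{nR}\rceil$ independent codewords from the prior, and decode to the one with the largest $R_\delta$. By Lemma \ref{lem:tail} and a union bound, the error probability given $\X,\Y$ is at most $\exp\{nR-nR_\delta(\X,\Y)+\Delta(\Y)\}$. \endofproof

\textit{Proof of Theorem \ref{th:opt}:} Write $\X=\mt Q(\X^T\X)^{1/2}$. Then $\mt Q$ is uniform with orthonormal columns, and is independent of $\mt B=(\X^T\X)^{1/2}\mt H$. Both rate functions depend on $\X$ only through its column space. By the invariances, replacing $\mt B$ by $\mt U\mt B\mt V$ with Haar $\mt U,\mt V$ leaves the joint law of $(R',R_\delta,\|\Y\|)$ unchanged. After this replacement, (\ref{eq:MI}) and Lemma \ref{lem:ent} give, with $I=I(\mt Q;\Y)$,
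\begin{equation}\label{eq:meanR}
\E\,nR_\delta\ge I-9\delta^{1/3}N^2-O(N\log(N/\delta)).
\end{equation}
By \cite[Theorem 1]{LFgen}, achievability with error probability $P_e$ implies $\Pr\{nR'(\X,\Y)\ge T\}\le e^{-T}/(1-P_e)$ for each fixed $\Y$. Put $\Phi=\max\{0,\ nR',\ nR_\delta-\Delta(\Y)\}$. Under the product of the marginals of $\mt Q$ and $\Y$, Lemma \ref{lem:tail} now gives $\Pr\{\Phi\ge T\}\le3e^{-T}$. So $e^{\lambda\Phi}$ has mean at most $3/(1-\lambda)$ under that law, for $0<\lambda<1$. The variational formula for divergence yields
\[
\lambda\,\E\Phi\le I+\log\frac3{1-\lambda}
\]
under the true law. The additive Gaussian noise bound gives $I\le MN^2/2$, so $\lambda=1-1/N$ gives $\E\Phi\le I+O(N)$. Finally $[nR'-nR_\delta]^+\le\Phi-nR_\delta+\Delta(\Y)$ and $\E\Delta(\Y)\le\delta N^2+O(N\log(N/\delta))$. Combine these with (\ref{eq:meanR}). \endofproof

\textit{Proof of Theorem \ref{th:gauss}:} We start with the means of the rate functions. Suppose that, given $\X$, the coordinates of $\Y$ in a $d$-dimensional subspace $\mathcal E$ are i.i.d.\ $\Normal(0,\sigma^2)$ with $\sigma^2\ge1/N$. Jensen's inequality gives
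\begin{equation}\label{eq:jensen}
\E[\Gamma(\mathcal E)\mid\X]\le\frac{dr}2\log(2\pi e\sigma^2)+\frac{\delta dN}2 .
\end{equation}
In (a) this applies to $\ker\X^T$. Rotating $\mt H$ at random does not change the law of $\Rw$. Hence (\ref{eq:MI}) and Lemma \ref{lem:ent} give
$\E\,n\Rw\ge\mathcal I(\mt H)-7\delta^{1/3}N^2-O(N\log(N/\delta))$.

In (b), multiplying $\X$ on the left by an independent Haar matrix cannot decrease $I(\X;\Y)$, so isotropic priors suffice \cite{MH}. For these $\X\mt H$ is bi-invariant, and $h(\Y|\X)$ is the mean of the subtracted term in (\ref{eq:cap}). The conditional mean of the bracket given $\X$ depends only on the singular values of $\X$. Lemma \ref{lem:ent} therefore proves (\ref{eq:cap}). The objective is linear in the law of the singular values and there is one linear constraint, so laws with two atoms approach the supremum. Take an isotropic prior of this kind within one nat of it. Inequality (\ref{eq:jensen}) applies to every eigenspace of $\X\X^T$, and Lemma \ref{lem:ent} gives
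$\E\,n\Rf\ge nC-4\delta N^2-O(N\log(N/\delta))$.

Next, Property \ref{p:lip} and $\log(1+x)\le\sqrt x$ show, for both variants, that
\[
|nR^*(\X,\Y)-nR^*(\X,\mt0)|\le2N^{3/2}\|\Y\|_F/\eta .
\]
The value $R^*(\X,\mt 0)$ does not depend on $\X$, and $\E\|\Y\|_F^2\le(P+1)N$. So for fixed $\delta$ the variance of $nR^*$ is $O(N^4)$. Choose $\delta$ small in terms of $\epsilon$, and apply Theorem \ref{th:poly} with error probability $P_e/3$ and $M=3(P+1)/P_e$. The first condition in (\ref{eq:polycond}) fails with probability at most $P_e/3$ by Markov's inequality. The blocks are independent, so by Chebyshev's inequality the second fails with probability $O(1/L)$. The construction of Section \ref{sec:code} allows $L$ to be enlarged by any constant factor, so this is also at most $P_e/3$.

For the converse in (a), rotate each $\mt H_\ell$ by independent Haar matrices. The channel is then memoryless across blocks. By symmetry, the uniform input maximizes the information in each block among inputs with orthonormal columns. Fano's inequality gives the bound. \endofproof

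\section{Proof of Lemmas \ref{lem:tail} and \ref{lem:ent}}\label{sec:vol}
Both proofs thicken the orbit of a matrix by pushing its singular values apart, a device familiar from the theory of free entropy \cite{Voi}. In this construction $\delta$ may be any number in $(0,1]$, and $\eta=\delta^3$. Given a $p\times r$ matrix $\A$, take $\xi_j$ i.i.d.\ uniform on $[0,\half]$ and Haar matrices $\mt U,\mt V$, and set
\[
\tilde s_j=s_j+\eta+\delta^2\,\frac{k-j+\xi_j}k\quad(j\le k),\qquad
\A^\circ=\mt U\,\mathrm{diag}(\vr s)\mt V,\qquad\tilde\A=\mt U\,\mathrm{diag}(\tilde{\vr s})\mt V .
\]
Then $\|\tilde\A-\A^\circ\|\le2\delta^2$. Also $\tilde s_j\ge|s_j+\im\eta|$ and $\tilde s_j+\tilde s_l\ge|s_j+s_l+\im\eta|$. For $j<l$,
\[
\frac{\tilde s_j-\tilde s_l}{|s_j-s_l+\im\eta|}\ge\frac{s_j-s_l+\delta^2(l-j)/(2k)}{s_j-s_l+\eta}\ge\min\left(1,\frac{l-j}{2k\delta}\right).
\]
Since $\sum_{1\le d\le x}\log(x/d)\le x$, these bounds and (\ref{eq:diag}) give $S_0(\tilde\A)\ge S_\eta(\A)-2\delta k^2-k\log(1+\|\A\|)$. The vector $\tilde{\vr s}$ is ordered and has density at most $(2k/\delta^2)^k\le(N/\delta^2)^k$. By (\ref{eq:weyl}), the Lebesgue density of $\tilde\A$ is everywhere at most
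\begin{equation}\label{eq:dens}
\exp\left\{-S_\eta(\A)+2\delta k^2+k\log\frac{N(1+\|\A\|)}{\delta^2}\right\}.
\end{equation}

\textit{Lemma \ref{lem:tail}.} Apply the construction to $\Y$, so that $k=\min(n,r)$. By isotropy and Property \ref{p:inv}, we may fix the column space of $\X$ to be that of the first $t$ coordinates, and replace $\Y$ by $\Y^\circ$. On the event $nR_\delta\ge T$, Property \ref{p:dom} applied to the two groups of rows gives
\[
S_0(\tilde\Y_\parallel)+S_0(\tilde\Y_\perp)\le x:=S_\eta(\Y)-T+8\delta^2nr+2k\log(1/\delta).
\]
Moreover $\|\tilde\Y\|\le1+\|\Y\|$. By (\ref{eq:weyl}), used for each group of rows, the matrices obeying these two conditions have volume at most $e^x(1+\|\Y\|)^{2k}$. Multiplying by (\ref{eq:dens}) bounds the probability by
\[
\exp\left\{-T+2\delta k^2+8\delta^2nr+k\log\frac{N(1+\|\Y\|)^3}{\delta^4}\right\}\le e^{\Delta(\Y)-T}.
\]
\endofproof

\textit{Lemma \ref{lem:ent}.} By (\ref{eq:weyl}), the function $\exp\{-S_0(\A)-\sum_js_j\}$ has integral at most one. Nonnegativity of divergence and Property \ref{p:dom} with $\rho=0$ give
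\[
h(\A)\le\E S_0(\A)+\E\sum_js_j\le\E S_\tau(\A)+k\log(1/\tau)+O(N).
\]

For the other direction take $\delta=\tau^{1/3}$. Given $\vr s$, the matrix $\A$ has the law of $\A^\circ$, so we may couple $\tilde\A$ to it with $\|\tilde\A-\A\|_F\le2\delta^2\sqrt k$. By (\ref{eq:dens}),
\[
h(\tilde\A)\ge h(\tilde\A\mid\vr s)\ge\E S_\tau(\A)-2\delta k^2-O(N\log(N/\tau)).
\]
We compare the two entropies in the manner of \cite{PW}. The density $f$ of $\A$ is a Gaussian convolution. Thus $-\nabla^2\log f\preceq N\mt I$, and $\nabla\log f(\A)=-N\,\E[\mt Z|\A]$ has mean squared norm at most $prN$. Taylor's formula and the Cauchy--Schwarz inequality give
\[
h(\tilde\A)\le-\E\log f(\tilde\A)\le h(\A)+2\delta^2\sqrt{prNk}+2\delta^4Nk .
\]
As $pr\le N^2/4$ and $k\le N/2$, the three terms involving $\delta$ sum to at most $3\delta N^2$. \endofproof

\section{Proof of Lemma \ref{lem:ell}}\label{sec:ell}
Let $\vr y=\A^T\vr u$. Let $\vr e_1,\dots,\vr e_p$ be orthonormal eigenvectors of $\A\A^T$ with eigenvalues $s_j^2$. Put $w_j=(\vr e_j^T\vr u)^2$ and $z_j=s_j+\im\eta$. We look for numbers $\lambda_j>0$ with $\sum_jw_j\lambda_j\le1$ and a large product. One analytic function controls both requirements.

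Consider
\[
\mathcal A=\begin{bmatrix}\mt0&\A\\\A^T&\mt0\end{bmatrix},\qquad
\vr e=\begin{bmatrix}\vr u\\\vr0\end{bmatrix},\qquad
\vr v=\mathcal A\vr e=\begin{bmatrix}\vr0\\\vr y\end{bmatrix},\qquad
\mathcal A_0=\mathcal A-\vr e\vr v^T-\vr v\vr e^T .
\]
Then $\mathcal A_0\vr e=\vr 0$, and on $\vr e^\perp$ the matrix $\mathcal A_0$ is built from $\A'$ as $\mathcal A$ is from $\A$. For $\mathrm{Im}\,z>0$ define
\begin{equation}\label{eq:F}
F(z)=z-\vr v^T(z-\mathcal A_0)^{-1}\vr v=z-z\,\vr y^T(z^2-\A'^T\A')^{-1}\vr y .
\end{equation}
Schur complements give
\begin{equation}\label{eq:Fid}
\frac1{F(z)}=\sum_{j=1}^p\frac{w_jz}{z^2-s_j^2},\qquad
zF(z)=\frac{\det(z^2-\A\A^T)}{\det(z^2-\A'\A'^T)},\qquad
\frac{F(z)}z=\frac{\det(z^2-\A^T\A)}{\det(z^2-\A'^T\A')}.
\end{equation}
Expanding (\ref{eq:F}) in an eigenbasis of $\mathcal A_0$ shows that $\mathrm{Im}\,F\ge\mathrm{Im}\,z$ and $|F'|\le\mathrm{Im}\,F/\mathrm{Im}\,z$. Therefore, for $z=s+\im\eta$ with $0\le s\le\bar s$,
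\begin{equation}\label{eq:Fbounds}
\eta\le|F(z)|\le\bar s+1+\bar s^2/\eta,\qquad|F'(z)/F(z)|\le1/\eta .
\end{equation}

\textit{The change in $S_\eta$.} Let $s'_j$ be the singular values of $\A'$, padded with zeros. By (\ref{eq:K}) and (\ref{eq:Fid}), with $z=s+\im\eta$,
\begin{align*}
\phi(s)&:=\sum_{j\le p}K_\eta(s,s_j)-\sum_{j\le p-1}K_\eta(s,s'_j)=\half\log|zF(z)|,\\
\psi(s)&:=\sum_{l\le r}K_\eta(s,s_l)-\sum_{l\le r}K_\eta(s,s'_l)=\half\log|F(z)/z|.
\end{align*}
Since $K_\eta$ is symmetric, the double sums in $S_\eta(\A)$ and $S_\eta(\A')$ differ by exactly $\sum_{j\le p}\psi(s_j)+\sum_{l\le r}\phi(s'_l)$. The function $\phi$ is $1/\eta$-Lipschitz by (\ref{eq:Fbounds}). Interlacing, $s_l\ge s'_l\ge s_{l+1}$, gives $\sum_l|s_l-s'_l|\le\bar s$. Replacing $s'_l$ by $s_l$, we obtain
\begin{equation}\label{eq:dS}
S_\eta(\A)-S_\eta(\A')\le\log\frac{c_p}{c_{p-1}}+\Theta+\frac{\bar s}\eta,
\end{equation}
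where
\[
\Theta=\sum_{j\le k}\log|F(z_j)|+
\begin{cases}\frac{p-r}2\log\left(|F(\im\eta)|/\eta\right),&p>r,\\[2pt]
\frac{r-p}2\log\left(\eta|F(\im\eta)|\right),&p\le r.\end{cases}
\]

\textit{The weights.} The spectral measure of $\mathcal A$ at $\vr e$ splits each mass $w_j$ equally between $\pm s_j$. Also $|F(-s+\im\eta)|=|F(s+\im\eta)|$. Hence
\[
a^2:=\sum_{j\le p}w_j|F(z_j)|^2=\|F(\mathcal A+\im\eta)\vr e\|^2 .
\]
The main step is the identity
\begin{equation}\label{eq:wave}
F(\mathcal A+\im\eta)\vr e=\im\eta\,\vr e+\Omega\vr v,\qquad
\Omega=\int_0^\infty\eta e^{-\eta x}\,e^{\im x\mathcal A}e^{-\im x\mathcal A_0}\,dx .
\end{equation}
To prove it, let $\vr q$ be a real eigenvector of $\mathcal A$ with eigenvalue $s$. Put $z=s+\im\eta$ and $\vr g=(z-\mathcal A_0)^{-1}\vr v$. Integration gives $\vr q^T\Omega\vr v=\im\eta\,\vr q^T\vr g$. Since $\vr e^T\vr g=0$,
\[
(z-\mathcal A)\vr g=\vr v-(\vr v^T\vr g)\vr e=\mathcal A\vr e-(z-F(z))\vr e .
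\]
Multiplying by $\vr q^T$ gives $\im\eta\,\vr q^T\vr g=(F(z)-\im\eta)\,\vr q^T\vr e$. This is (\ref{eq:wave}) in the direction $\vr q$, and such directions span the space.

As an average of unitary matrices, $\Omega$ has norm at most one. Set $E=(1+\delta)^3(\|\vr y\|^2+\delta)$. Then
\begin{equation}\label{eq:a}
a^2\le(\eta+\|\vr y\|)^2\le E .
\end{equation}

\textit{The case $p>r$.} Take
\[
\lambda_j=\frac rp\cdot\frac{|F(z_j)|^2}E\quad(j\le r),\qquad
\lambda_j=\frac{p-r}p\cdot\frac{|F(\im\eta)|}\eta\quad(j>r).
\]
By (\ref{eq:Fid}), $\sum_{j>r}w_j\le\sum_jw_j\eta^2/(\eta^2+s_j^2)=\eta/|F(\im\eta)|$. Together with (\ref{eq:a}) this gives $\sum_jw_j\lambda_j\le1$. Direct substitution gives, with equality,
\begin{equation}\label{eq:prod}
\half\sum_{j\le p}\log\lambda_j\ge\Theta-\frac r2\log\frac Er-\frac p2\log p+\frac{p-r}2\log|p-r| .
\end{equation}

\textit{The case $p\le r$.} Here (\ref{eq:a}) must be sharpened. Write $\vr y=\vr y_0+\vr y_1$, where $\A'\vr y_0=\vr0$ and $\vr y_1$ lies in the row space of $\A'$. Split $\vr v=\vr v_0+\vr v_1$ accordingly. Since $\mathcal A_0\vr v_0=\vr0$, we have $\Omega\vr v_0=\im\eta(\mathcal A+\im\eta)^{-1}\vr v_0$. The vector $\vr y_0$ lies in the row space of $\A$, so $\vr v_0\perp\ker\mathcal A$. The nonzero eigenvalues of $\mathcal A$ have modulus at least $\delta^2$, so $\|\Omega\vr v_0\|\le\delta\|\vr y_0\|$.

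Put $d=\eta|F(\im\eta)|$. Using (\ref{eq:wave}), and then (\ref{eq:F}) with $\A'\A'^T\succeq\delta^4\mt I$,
\[
a\le\eta+\|\vr y_1\|+\delta\|\vr y_0\|,\qquad
d=\eta^2+\eta^2\vr y^T(\eta^2+\A'^T\A')^{-1}\vr y\le(\eta+\|\vr y_0\|+\delta\|\vr y_1\|)^2 .
\]
The triangle inequality in $\mathbb R^2$ now yields
\[
a^2+d\le\left(\sqrt2\,\eta+(1+\delta)\|\vr y\|\right)^2\le(1+\delta)^3(\|\vr y\|^2+2\delta^5)\le E-\delta/2 .
\]
Take $\lambda_j=|F(z_j)|^2/(E-d)$. Then $\sum_jw_j\lambda_j\le1$. Concavity of the logarithm gives
\[
\frac{r-p}2\log\frac d{r-p}+\frac p2\log\frac{E-d}p\le\frac r2\log\frac Er,
\]
where the first term is absent if $p=r$. So (\ref{eq:prod}) holds in this case too.

In both cases, (\ref{eq:stirling}), (\ref{eq:dS}) and (\ref{eq:prod}) combine to
\begin{equation}\label{eq:ideal}
\half\sum_j\log\lambda_j\ge S_\eta(\A)-S_\eta(\A')-\frac r2\log\frac{2\pi e(\|\vr y\|^2+\delta)}r-\frac32\delta r-O(\log N).
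\end{equation}

\textit{The list.} For $j\le k$ we have $\lambda_j=\lambda(s_j)$ for a function $\lambda$ on $[0,\bar s]$. By (\ref{eq:Fbounds}), and since the denominators $E$ and $E-d$ are at least $\delta/2$, its size and Lipschitz constant are bounded in terms of $\bar s,\delta$ alone. The indices $j>k$ share one value, bounded in the same way.

Fix a finite partition of $[0,\bar s]$ into intervals on which every such function varies by at most $\delta$. Round its supremum on each interval, and the shared value, up to a positive multiple of $\delta$. The resulting numbers satisfy $\lambda_j\le\hat\lambda_j\le\lambda_j+2\delta$. The matrix
\[
\mt\Lambda=(1+2\delta)^{-1}\sum_j\hat\lambda_j\vr e_j\vr e_j^T
\]
obeys $\vr u^T\mt\Lambda\vr u\le1$ and loses at most $\delta p$ in (\ref{eq:ideal}). This proves (\ref{eq:ell}). The list consists of all possible rounded profiles. It does not depend on $\vr u$, and its length and the norms of its members are bounded in terms of $\bar s,\delta$. \endofproof

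\section{Proof of Theorem \ref{th:poly}}\label{sec:code}
Let $m=n-t$ for $\Rw$ and $m=n$ for $\Rf$, and put $\nu=nm$. The code symbols of a block form an $n\times m$ Gaussian matrix $\mt G$. For $\Rw$ its columns specify the \textit{orthogonal complement} of the transmitted subspace. Lemma \ref{lem:ell} lets the decoder predict $\mt G$ one entry at a time, which leaves a scalar coding problem.

\textit{Clipping.} The decoder first lowers to $s^*=M/\delta^4$ all singular values of $\Y$ that exceed $s^*$. There are $q\le\|\Y\|_F^2/s^{*2}$ of them. The result is $\Y\mt C$, where $\|\mt C\|\le1$ and $\mt I-\mt C$ has rank $q$. No term $\Gamma$ increases. By Property \ref{p:lip}, $S_\eta(\Y)$ decreases by at most $N\|\Y\|_F^2/(2\eta s^*)$.

To control $S_\delta(\Y_\parallel)$, let $b_j=\min(s_j(\Y_\parallel),s^*)$. Passing from $s_j(\Y_\parallel)$ to $b_j$ does not increase $S_\delta$, since sums and differences shrink. Also $b_{j+q}\le s_j(\Y_\parallel\mt C)\le b_j$, so these two sequences are within $qs^*$ in $\ell^1$ distance. By Property \ref{p:lip}, $S_\delta(\Y_\parallel)$ grows by at most $Nqs^*/(2\delta)$.

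Altogether $nR^*$ drops by at most $N\|\Y\|_F^2/(\eta s^*)$. Under (\ref{eq:polycond}) the average drop is at most $\delta N^2$. From now on $\Y$ is the clipped output, and Lemma \ref{lem:ell} is used with $\bar s=s^*+1$.

\textit{A sequential density.} We define a density $f_\Y(\mt G)$ column by column. Given $\vr g_1,\dots,\vr g_{i-1}$, let $p=n-i+1$. Let the $n\times p$ matrix $\mt W$ hold an orthonormal basis of their orthogonal complement, and put $\Y_p=\mt W^T\Y$. Define the $p\times r$ matrix
\[
\A_p=\Y_p\quad(p>r),\qquad
\A_p=\left[(\Y_p\Y_p^T+\delta^4\mt I)^{1/2},\ \mt0\right]\quad(p\le r).
\]
The conditional law of $\vr g_i$ is the uniform mixture of the laws $\Normal(\vr0,\ \mt I-\mt W\mt W^T+\mt W\mt\Lambda^{-1}\mt W^T)$, with $\mt\Lambda$ running over the list for $\A_p$.

Let $\varphi$ denote the standard Gaussian density in any dimension, and let $\vr u=\mt W^T\vr g_i/\|\mt W^T\vr g_i\|$. The log-ratio of one mixture component to $\varphi$ is
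\[
\half\log|\mt\Lambda|+\half\|\mt W^T\vr g_i\|^2(1-\vr u^T\mt\Lambda\vr u).
\]
For the matrix supplied by Lemma \ref{lem:ell} this is at least the right side of (\ref{eq:ell}). Mixing costs at most $\log J$.

Now sum over $i$. The matrix $\A_p'$ has the singular values of $\A_{p-1}$, except at $p=r+1$, where it has those of $\Y_r$. The second form of (\ref{eq:K}) shows, term by term, that
\[
S_\eta(\Y_p)\le S_\eta(\A_p)\le S_\delta(\Y_p).
\]
The right inequality uses $4\eta^2\delta^4+\eta^4\le\delta^4$ and $\delta^4+\eta^2\le\delta^2$. So the differences in (\ref{eq:ell}) sum to at least $S_\eta(\Y)-S_\delta(\Y_{n-m})$. Let $\vr u_1,\dots,\vr u_m$ be the Gram--Schmidt vectors of $\mt G$. At step $i$ we have $\|\A_p^T\vr u\|^2+\delta\le(1+\delta^3)(\|\Y^T\vr u_i\|^2+\delta)$. Hence, for large $N$ and every $\mt G$ of full rank,
\begin{equation}\label{eq:llr}
\log\frac{f_\Y(\mt G)}{\varphi(\mt G)}\ge S_\eta(\Y)-S_\delta(\Y_{n-m})-\sum_{i=1}^m\frac r2\log\frac{2\pi e(\|\Y^T\vr u_i\|^2+\delta)}r-3\delta N^2 .
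\end{equation}

Number the entries of $\mt G$ by $a=1,\dots,\nu$, column after column. The conditional density of an entry given the earlier ones is a mixture of at most $J$ Gaussians, each of variance at least $1/J$. All these conditional densities are computed with one eigendecomposition and $J$ Cholesky factorizations per column.

\textit{Modulation.} Suppose that the matrices $\mt G_\ell$ have i.i.d.\ standard Gaussian entries, as the code below will ensure. For each block, draw a Haar matrix $\mt V_\ell$ from the common randomness. Let $\mt U_\ell$ be the orthogonal matrix that begins with the Gram--Schmidt vectors of $\mt V_\ell\mt G_\ell$ and is completed uniformly at random. Draw an independent sample of the prior. Rotate it on the left to a matrix $\mt D_\ell$ whose rows are orthogonal and whose first $n-t$ rows vanish. Transmit $\X_\ell=\mt U_\ell\mt D_\ell$.

The matrix $\mt U_\ell$ is Haar and independent of $\mt G_\ell$, so the $\X_\ell$ are i.i.d.\ from the prior. The columns of $\mt U_\ell$ form an eigenbasis of $\X_\ell\X_\ell^T$. In the case of $\Rw$ the first $m$ columns span $\ker\X_\ell^T$.

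The decoder uses the density $f$ belonging to $\mt V_\ell^T\Y_\ell$. Let $f_{\ell,a}$ be the conditional density of entry $a$, and give a candidate value $g$ the score
\[
\log\left[(1-\delta)f_{\ell,a}(g)/\varphi(g)+\delta\right].
\]
Let $\zeta_{\ell,a}$ be the score of the true entry, computed from the true earlier entries. Apply Jensen's inequality within each eigenspace to (\ref{eq:llr}), and use $-\nu\log(1-\delta)\le2\delta N^2$. This gives
\begin{equation}\label{eq:scores}
\sum_{a=1}^\nu\zeta_{\ell,a}\ge nR^*(\X_\ell,\Y_\ell)-5\delta N^2 .
\end{equation}

Fix the message and the outputs, and condition on all $(\mt U_\ell,\mt D_\ell)$, which determine the inputs. The pairs $(\mt G_\ell,\mt V_\ell)$ remain independent across blocks, and each $\mt G_\ell$ remains standard Gaussian. If $g$ is the true entry, then $\log\delta\le\zeta_{\ell,a}\le(\log J+g^2)/2$. Hence $\E\zeta_{\ell,a}\le\rho_0:=(1+\log J)/2$, and $\E\zeta_{\ell,a}^2\le v$ for a constant $v=v(\delta,M)$.

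Put $\rho=nR/\nu$. By (\ref{eq:polycond}), (\ref{eq:scores}), the clipping bound and $\nu\le N^2$,
\begin{equation}\label{eq:mu}
\mu:=\frac1{L\nu}\sum_{\ell,a}\E\zeta_{\ell,a}\ge\rho+4\delta .
\end{equation}
If $\rho>\rho_0$, then (\ref{eq:polycond}) never holds and there is nothing to prove. So assume $\rho\le\rho_0$.

\textit{The code.} The designer does not know how the total score is divided among entries. We therefore spread each codeword over all entry positions by diagonal layering \cite{Fos}, and concatenate \cite{Forney}.

Let $\theta=\delta/(2\rho_0+2)$. There is $\beta>0$ such that, at all large lengths, some binary code of rate at least $1-\theta$ can be encoded, and decoded from any fraction $\beta$ of errors, in polynomial time \cite{SS}. This is the outer code. Choose a constant integer $b$, and then an integer $\kappa$, with
\[
\frac v{b\delta^2}\le\frac\beta4,\qquad e^{-b\delta}\le\frac\beta4,\qquad
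b(\rho+\delta)\le\kappa\log2\le b(\rho+2\delta).
\]
Let $B$ be a large constant multiple of $b$, and put $T=\lceil\nu/\theta\rceil$ and $L=TB$. A uniformly random permutation arranges the blocks in $T$ groups of size $B$. Entry $a$ of each block in group $\gamma$ is assigned to \textit{layer} $\gamma+a-1$. Layers $\nu,\dots,T$ have $\nu B$ entries each, all from different blocks. The other layers are filled with Gaussian symbols known to the decoder.

Each full layer is split uniformly at random into words of $b$ entries. Each word has its own independent codebook of $2^\kappa$ standard Gaussian vectors. The layer carries one outer codeword of $\kappa\nu B/b$ bits, and each word carries $\kappa$ of these bits. The number of message nats is at least
\[
(1-\theta)^2(\rho+\delta)\nu L\ge\rho\nu L=nRL .
\]
For any message, the $\mt G_\ell$ are i.i.d.\ standard Gaussian. They are independent of the permutation, of the splittings and of the unused codebook vectors.

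The decoder processes layers in increasing order. When it reaches an entry, the earlier entries of that block lie in earlier layers, so $f_{\ell,a}$ is available. For each word it picks the codebook vector of largest total score, and it then runs the outer decoder. Since $J$, $b$, $2^\kappa$ and $B$ are bounded and $L=O(n^2)$, the total time is polynomial in $N$.

\textit{The error probability.} It suffices to bound the probability that a layer fails when the true earlier layers are supplied. Fix a full layer and two of its words. Their $2b$ entries have labels $(\ell,a)$. The blocks $\ell$ are sampled without replacement from $L\ge\nu B$ values. Independently, the positions $a$ are sampled without replacement from a set containing each position $B$ times. So the labels are within total variation distance $4b^2/(\nu B)$ of i.i.d.\ uniform labels. Given the labels, the scores are independent, because the blocks are distinct. Thus the $2b$ scores are within the same distance of i.i.d.\ variables with mean $\mu$ and second moment at most $v$.

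Call a word \textit{weak} if its true total score is below $b(\rho+3\delta)$. For i.i.d.\ scores this has probability $p_0\le v/(b\delta^2)\le\beta/4$, by (\ref{eq:mu}) and Chebyshev's inequality. The comparison above shows that the fraction $W$ of weak words satisfies
\[
\E(W-p_0)^2\le\frac b{\nu B}+\frac{8b^2}{\nu B}.
\]
Hence $\Pr\{W>\beta/2\}\le144b^2/(\beta^2\nu B)$.

Now condition on everything except the unused codebook vectors. The exponential of the total score of each such vector has mean one. By Markov's inequality and a union bound, a word that is not weak is misread with probability at most $2^\kappa e^{-b(\rho+3\delta)}\le\beta/4$. These events are independent across words. They affect more than a fraction $\beta/2$ of all words with probability at most $16b/(\beta^2\nu B)$.

Outside these two events, at most a fraction $\beta$ of the bits is wrong and the outer decoder succeeds. There are at most $T\le2\nu/\theta$ layers, so the total error probability is at most $320b^2/(\beta^2\theta B)$. This is below $P_e$ for every sufficiently large constant $B$. The bound holds for all $(\mt U_\ell,\mt D_\ell)$ consistent with the inputs, and therefore also given the inputs alone. \endofproof

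\section{Comments and extensions}\label{sec:comments}
\textbf{Comparison with the log-determinant rate:} By Property \ref{p:small}, Theorem \ref{th:ach} recovers the rate of \cite{LFmimo} for small arrays and nondegenerate outputs. It also covers $t+r>n$, including $r>n$. Unlike $\Remp$, the function $R_\delta$ is not invariant under all invertible transformations of the output. Theorem \ref{th:opt} shows that on white-noise channels no rate function with that larger invariance does better to leading order. We make no optimality claim for colored noise.

\textbf{Why the complement is encoded:} Lemma \ref{lem:ell} charges each deleted row $\Y^T\vr u_i$ the entropy of a white Gaussian vector. In a direction orthogonal to the input that row is pure noise, whatever $\mt H$ may be, so this is the right charge. The rows that depend on $\mt H$ are never deleted, and enter $\Rw$ only through $S_\delta(\Y_\parallel)$. This is why one decoder serves all channel matrices.

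\textbf{Related ideas:} Up to normalization, $S_0$ is the finite-size form of Voiculescu's free entropy \cite{Voi}, in its rectangular version \cite{BG}. The Jacobian (\ref{eq:weyl}) is used in the high-SNR analyses \cite{ZT,YDR}. Logarithmic energies of the output spectrum also govern matrix denoising in Gaussian noise \cite{Tro}, and Lemma \ref{lem:ent} and (\ref{eq:cap}) belong to this circle of ideas. The choice $\lambda_j\propto|F(z_j)|^2$ is suggested by the eigenvector overlap formula of Ledoit and P\'ech\'e \cite{LP}. Deleting one direction at a time resembles the step-by-step sum rules of Killip and Simon \cite{KS} and the study of free entropy along minors in \cite{ST}. The operator $\Omega$ is the Abel average used for wave operators in scattering theory. What the individual channel needs, and Lemma \ref{lem:ell} supplies, is an inequality for a fixed matrix and every direction.

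\textbf{Complexity and delay:} The constants in Theorem \ref{th:poly} grow very quickly as $\delta$ decreases, so the scheme is not practical as it stands. The search for the prior in Theorem \ref{th:gauss}(b) is not counted in the running time. We do not know whether the time can be made polynomial in $1/\delta$ as well, whether a single block suffices for a universal polynomial-time code, or whether $R_\delta$ itself is achievable in polynomial time on all outputs.

\end{document}
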